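# Learning Around Inherited Stock in Multiproduct Inventory Systems with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic-review multi-product lost-sales system with a warehouse-capacity constraint when the warehouse does not start empty. Inherited stock of a slow-moving product frees its space gradually, so the optimal levels of the other products keep rising into a range where their demand has never been observed. We measure regret against the clairvoyant optimal policy that starts from the same inventory. Our algorithm, OFR, has regret $O(\log^3T)$ when each demand density is bounded below on an interval support, and $\tilde O(\sqrt T)$ for every i.i.d. demand distribution. The constants depend neither on the initial inventory nor on how slowly products sell. Stochastic gradient policies cannot match this. For regular demands with means at least $l$, their minimax regret is $\Theta(\log T+\min\{T,1/l\}^{1/3})$, already with three products.

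*Key words:* inventory, multi-product, censored demand, initial inventory, regret, lower bounds

## 1. Introduction

Shi, Chen and Duenyas (2016) showed how to learn order-up-to levels from sales data when several products share a warehouse. They also proved, following Ignall and Veinott (1969), that a myopic policy is optimal from every initial inventory. Their regret bound compares the learner with a fixed vector $\mathbf y^*$, which is what the optimal policy uses once all excess stock is gone. We ask what learning costs before then.

**Model overview and research issue.** A firm takes over a warehouse with arbitrary contents. Demand is i.i.d., its distribution is unknown, and only sales are observed. As in Shi et al., stock leaves only by being sold.

A product with mean demand $l$ can block space for order $1/l$ periods, possibly the entire horizon. During that time $\mathbf y^*$ is infeasible and the optimal levels move. The firm also cannot survey demand by overstocking early, because it has no room. Can it follow the clairvoyant policy with a regret bound that does not depend on $l$?

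**Main results and contributions.** It can. Theorem 2 gives one algorithm with regret $O(n\log^3(nT))$ for $n$ products whose densities are bounded below, and $\tilde O(\sqrt{nT})$ with no regularity assumption. It knows nothing about the demands, which may be dependent across products and arbitrarily slow.

It must, however, use sales quantities. The DDM algorithm of Shi et al. and many of its successors learn from a stochastic gradient, which is one stockout indicator per product. This is enough for logarithmic regret from an empty warehouse. Theorem 3 shows that it is not enough with inherited stock. With $\tau=\min\{T,\lfloor1/l\rfloor\}$, the worst-case rates under Assumption 1 below are as follows.

| Policies | Lower bound | Upper bound |
|---|---|---|
| Gradient policies | $\Omega(\log T+\tau^{1/3})$ | $O(\log T+\tau^{1/3})$ |
| All policies | $\Omega(\log T)$ | $O(\log T+\log^3\tau)$ |

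We do not know whether the term $\log^3\tau$ can be removed.

The analysis of OFR rests on three observations.

1. If space is allocated optimistically, its shadow price never increases. Stock that was worth ordering therefore stays worth holding, up to the estimation error at the time of the order.
2. Space can be reserved for a product without being filled. This protects against slow movers and keeps the price monotone.
3. If the demand distribution is estimated one interval at a time, the squared errors at the stocked levels have a polylogarithmic sum, however those levels move.

**Relevant literature.** Three streams are related.

*Learning in capacitated inventory systems.* Shi et al. (2016) extended the gradient method of Huh and Rusmevichientong (2009) to a shared warehouse. Their regret is $O(\sqrt T)$, with a constant that contains $1/l$. Guo et al. (2026) improved the dependence on $n$. Lyu et al. (2024) treated several constraints and obtained $O(\log T)$ regret under strong convexity. These papers use a fixed benchmark.

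*Online inventory optimization.* Hihat et al. (2023), Ichikawa et al. (2026) and Pineci and Xu (2026) allow adversarial demand, which we do not. The last two papers give the closest guarantees against a moving benchmark. For bounded path length these are of order $\sqrt{WT}$ up to logarithms, where $W$ measures the time needed to sell off stock. Pineci and Xu also obtain polylogarithmic regret against a fixed benchmark under strong convexity, with a factor linear in $W$. These bounds give no sublinear guarantee when $l$ is of order $1/T$.

*Estimation under censoring.* Huh et al. (2011) used the Kaplan–Meier estimator for inventory control. Ganchev et al. (2009) combined an optimistic version with greedy allocation in dark pools, and our allocation step follows that idea. Han et al. (2026) use optimistic distribution estimates for one product. Their stock levels decrease across episodes, so early data cover later decisions, whereas our optimal levels can increase.

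Besbes and Muharremoglu (2013) showed that censoring preserves logarithmic regret in the continuous newsvendor problem. Cube-root rates are classical when a monotone function is learned from binary responses (Groeneboom and Wellner 1992, Kotłowski et al. 2016). Our lower bound shows that inherited stock forces that problem on gradient policies.

**General notation.** We write $\vee$ and $\wedge$ for componentwise maximum and minimum, $|\cdot|$ for the 1-norm, $\|\cdot\|$ for the 2-norm, and $d_{[s,t)}=d_s+\dots+d_{t-1}$. We omit the product index when one product is under discussion. Throughout, $T\ge2$.

## 2. Multi-Product Inventory Systems with Inherited Stock

We choose the unit of stock so that the capacity is 1, and set $\Gamma=\{\mathbf y\in\mathbb R^n_+:|\mathbf y|\le1\}$.

**Random demand and regularity assumptions.** The demand vectors $\mathbf D_t\ge\mathbf 0$ are i.i.d. with finite mean, and $\mathbf d_t$ denotes a realization. Let $S^i(u)=\mathbb P(D^i\ge u)$. The following assumption is used only where stated.

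**ASSUMPTION 1.** *Each $D^i$ is supported on an interval $[0,m^i]$ with unknown $m^i\le1$, has density at least $\delta/m^i$ there, and has mean at least $l$. Here $\delta,l>0$.*

The case $m^i=1$ is the strong convexity condition of Shi et al. A small $m^i$ describes a slow mover.

**System dynamics and objectives.** The initial inventory $\mathbf x_1\in\Gamma$ is arbitrary. In period $t$ the firm chooses $\mathbf y_t\in\Gamma$ with $\mathbf y_t\ge\mathbf x_t$, observes $\mathbf y_t\wedge\mathbf d_t$, and carries over $\mathbf x_{t+1}=(\mathbf y_t-\mathbf d_t)^+$.

The unit purchasing, holding and penalty costs are $c^i$, $h^i\ge0$ and $p^i\ge c^i$. Put $b^i=p^i-c^i$ and $r^i=b^i+h^i$, and choose the unit of money so that $0<r^i\le1$. With final inventory salvaged at cost, the expected total cost is $-\mathbf c\cdot\mathbf x_1+\sum_t\mathbb E\Pi(\mathbf y_t)$, where

$$\Pi(\mathbf y)=\mathbb E\big[\mathbf c\cdot\mathbf y+(\mathbf h-\mathbf c)\cdot(\mathbf y-\mathbf D)^++\mathbf p\cdot(\mathbf D-\mathbf y)^+\big].$$

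Define the marginal values $v^i(u)=r^iS^i(u)-h^i\in[-1,1]$. Then $\Pi(\mathbf y)=\Pi(\mathbf 0)-\sum_i\int_0^{y^i}v^i$. Hence, for every $\lambda$,

$$\Pi(\mathbf y)-\Pi(\mathbf y')=\sum_i\int_{y'^i}^{y^i}(\lambda-v^i(u))\,du+\lambda(|\mathbf y'|-|\mathbf y|).\tag{1}$$

**Clairvoyant optimal policy.** Take nonincreasing functions $\phi^i:[0,1]\to[-1,1]$ and a floor $\mathbf x\in\Gamma$. Let $\theta^i(\lambda)$ be the length of $\{u:\phi^i(u)>\lambda\}$, which is right-continuous in $\lambda$. Define the *price* as the smallest $\lambda\ge0$ with $|\mathbf x\vee\boldsymbol\theta(\lambda)|\le1$.

If $\lambda=0$, set $\mathbf w=\mathbf x\vee\boldsymbol\theta(0)$. Otherwise let $\mathbf w$ be the point with $|\mathbf w|=1$ on the segment from $\mathbf x\vee\boldsymbol\theta(\lambda)$ to $\mathbf x\vee\boldsymbol\theta(\lambda-)$. We write $(\mathbf w,\lambda)=\mathrm{Fill}(\boldsymbol\phi,\mathbf x)$. By construction:

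- **(F1)** $\phi^i(u)\le\lambda$ for $u>w^i$.
- **(F2)** If $w^i>x^i$, then $\phi^i(u)\ge\lambda$ for $u<w^i$.
- **(F3)** $\lambda(1-|\mathbf w|)=0$.
- **(F4)** If $\boldsymbol\phi'\le\boldsymbol\phi$ and $\mathbf x'\le\mathbf w$, then $\mathrm{Fill}(\boldsymbol\phi',\mathbf x')$ has price at most $\lambda$.

The last property holds because $\mathbf x'\vee\boldsymbol\theta'(\lambda)\le\mathbf w$.

Let $\mathbf a_t=(\mathbf x_1-\mathbf d_{[1,t)})^+$ be the inherited stock still unsold. It can be computed from sales and does not depend on the policy. Put $\Gamma_t=\{\mathbf y\in\Gamma:\mathbf y\ge\mathbf a_t\}$ and $(\mathbf y_t^*,\lambda_t^*)=\mathrm{Fill}(\mathbf v,\mathbf a_t)$.

**THEOREM 1.** *On every sample path, every policy has $\Pi(\mathbf y_t)\ge\Pi(\mathbf y^*_t)$ for all $t$. The myopic policy $\mathrm{Fill}(\mathbf v,\mathbf x_t)$ attains equality.*

This is a pathwise form of Proposition EC.1 of Shi et al. It shows that regret against the clairvoyant optimal policy is

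$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big(\Pi(\mathbf y_t)-\Pi(\mathbf y_t^*)\big).$$

All proofs are in the Electronic Companion that follows the references.

## 3. A Nonparametric Data-Driven Inventory Control Policy

**Optimistic Filling with Reservation (OFR).**

**Step 0. (Initialization.)** Set $L=4\log(2nT)$, $\gamma=2^{-\lceil\log_2(nT)\rceil}$ and $\mathcal G=\{\gamma,2\gamma,3\gamma,\dots,1\}$. Set $\bar S_0^i\equiv1$. Carry out Steps 1–3 for $t=1,\dots,T$.

**Step 1. (Estimating demand.)** Do the following for each product. For $z\in\mathcal G$, let $N_t(z)=\#\{s<t:y_s\ge z\}$. For $I=[z,\infty)$, or $I=[z',z)$ with $z'<z$ in $\mathcal G\cup\{0\}$, let

$$H_t(I)=\#\{s<t:y_s\ge z,\ d_s\in I\}.$$

These counts are determined by sales. Define

$$U_t(z)=\frac{\big(\sqrt{H_t([z,\infty))}+\sqrt L\big)^2}{N_t(z)},\qquad B_t(z',z)=\frac{\big((\sqrt{H_t([z',z))}-\sqrt L)^+\big)^2}{N_t(z)},$$

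with $U_t=\infty$ and $B_t=0$ if $N_t(z)=0$. Set $\bar S_t(0)=1$ and, in increasing order of $z$,

$$\bar S_t(z)=\min\Big\{\bar S_{t-1}(z),\ U_t(z),\ \min_{z'<z}\big(\bar S_t(z')-B_t(z',z)\big)^+\Big\}.\tag{2}$$

Extend $\bar S_t$ to be constant on each $[z,z+\gamma)$, and put $\bar v_t=r\bar S_t-h$.

**Step 2. (Reserving space.)** Compute $(\mathbf w_t,\lambda_t)=\mathrm{Fill}(\bar{\mathbf v}_t,\mathbf x_t)$.

**Step 3. (Ordering.)** For each product, let the cap $C_t$ be the smallest $z\in\{\gamma,2\gamma,4\gamma,8\gamma,\dots,1\}$ with $H_t([z,\infty))<4L$, or 1 if there is none. Order up to

$$\mathbf y_t=\mathbf x_t\vee(\mathbf w_t\wedge\mathbf C_t).$$

### 3.1. Algorithm Overview and Properties

The quantity $B_t(z',z)$ is a lower confidence bound on the probability of $[z',z)$. Subtracting it in (2) extends an accurate estimate at a familiar level $z'$ to a new level $z$. Few observations are needed for this, because the indicator of an unlikely interval has small variance. A stockout indicator at $z$ has no such advantage.

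The cap doubles only after repeated sales at its current level. Space reserved above the cap stays empty, since giving it to other products would make the price jump whenever a cap doubled.

The function $\bar S_t(u)$ is nonincreasing in both $t$ and $u$, and $\mathbf x_{t+1}\le\mathbf y_t\le\mathbf w_t$. So (F4) gives, on every sample path,

$$\lambda_1\ge\lambda_2\ge\dots\ge\lambda_T.\tag{3}$$

The running time is polynomial in $n$ and $T$.

## 4. Performance Analysis of the Data-Driven Algorithm

**THEOREM 2.** *There is an absolute constant $K$ such that OFR satisfies the following for every $\mathbf x_1\in\Gamma$.*

*(a) For every demand distribution, $\mathcal R_T\le K\sqrt{nTL^3}$.*

*(b) Let $\alpha\in(0,1]$ and $\delta>0$. Suppose each product satisfies $u'-u\le\delta^{-1}(S(u)-S(u'))^\alpha$ whenever $0\le u\le u'\le1$ and $0<S(u')\le S(u)<1$. Then*

$$\mathcal R_T\le Kn\Big(L^3+\delta^{-1}L^{3(1+\alpha)/2}\,T^{(1-\alpha)/2}\Big).$$

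*In particular, if each demand has density at least $\delta$ on an interval support, then $\mathcal R_T\le Kn(1+1/\delta)L^3$.*

The exponent $(1-\alpha)/2$ is the one obtained by summing the optimal rates of Chen and Ma (2024) for a single newsvendor with uncensored samples.

We divide the regret into the cost of empty reserved space and the cost of misplaced stock:

$$\Delta_1=\sum_{i,t}\mathbb 1\{y_t^i<w_t^i\}\,\bar S^i_t(C_t^i),\qquad\Delta_2=\sum_{i,t}\mathbb 1\{y_t^i>a_t^i\}\int_0^{y_t^i}(\lambda_t-v^i(u))^+du.$$

Let $\mathcal E$ be the event that the following hold for all products and all $z\in\mathcal G$.

- **(E1)** $\big|\sqrt{H_t(I)}-\sqrt{N_t(z)\,\mathbb P(D\in I)}\big|\le\sqrt L$ for all $t\le T$ and all sets $I$ associated with $z$ in Step 1.
- **(E2)** Every run of at least $L/S(z)$ consecutive periods in the horizon contains a demand of at least $z$.

**LEMMA 1.** *We have $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, $\sum_t(\Pi(\mathbf y_t)-\Pi(\mathbf y_t^*))\le\Delta_1+\Delta_2$.*

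### 4.1. Bound on $\Delta_1$: Empty Reserved Space

A cap can bind for a long time only if demand rarely reaches it, and then little is lost per period.

**LEMMA 2.** *On every sample path, $\Delta_1\le18nL^3$.*

### 4.2. Bound on $\Delta_2$: Square-Summable Errors

Fix a product. Let $q(z)=\mathbb P(z-\gamma\le D<z)$ and

$$V_t=\sum_{z\in\mathcal G,\ z\le y_t}\frac{q(z)}{N_{t+1}(z)},\qquad\varepsilon_t=15L\sqrt{V_t}.$$

In the successive periods with $y_t\ge z$, the count $N_{t+1}(z)$ takes the values $1,2,\dots$. Since $\sum_zq(z)\le1$, we get $\sum_tV_t\le1+\log T\le L$. Therefore

$$\sum_{t=1}^T\varepsilon_t^2\le225L^3.\tag{4}$$

The next lemma is the main step. It applies even to stock ordered many periods earlier.

**LEMMA 3.** *On $\mathcal E$, suppose $y_t>a_t$, and let $z\in\mathcal G\cup\{0\}$ with $z<y_t$. Then $\lambda_t\le b$ and $\lambda_t-v(z)\le r\varepsilon_t$. If $S(z)=0$, then also $\lambda_t-v(z)\le45L/N_{t+1}(z)$.*

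## 5. Comparison with Gradient Policies

**DEFINITION 1.** A *gradient policy* acts as follows in period $t$.

1. It announces a target $\hat{\mathbf y}_t\in\Gamma$.
2. The system implements the Euclidean projection of the target onto $\{\mathbf y\in\Gamma:\mathbf y\ge\mathbf x_t\}$. Thus $y_t^i=\max\{x^i_t,\hat y_t^i-\nu_t\}$, where $\nu_t\ge0$ is the smallest value for which $|\mathbf y_t|\le1$.
3. The policy sees $\mathbf y_t$, chooses one point $\boldsymbol\zeta_t$, and receives the stochastic gradient $G_t^i(\boldsymbol\zeta_t)=h^i-r^i\mathbb 1\{d_t^i\ge\zeta_t^i\}$, $i=1,\dots,n$.

Its choices may depend arbitrarily on these observations, on $\mathbf a_1,\dots,\mathbf a_t$, on $T,\delta,l$ and the costs, and on internal randomness.

The projection is Step 2 of DDM. The class contains DDM with any step sizes, and the Euclidean hidden-target method of Pineci and Xu (2026) with any base learner. It even permits queries above $\mathbf y_t$, which censoring would prevent.

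**THEOREM 3.** *Let $\tau=\min\{T,\lfloor1/l\rfloor\}$.*

*(a) Let $n=3$, $b^i=1-h^i=b\in[1/2,1)$, $\delta\le1/2$ and $l\le1/4$. There is an absolute $c>0$ such that every gradient policy has $\mathcal R_T\ge c(\log T+\tau^{1/3})$ for some initial inventory and some independent demands satisfying Assumption 1. Every policy, even one that observes lost sales, has $\mathcal R_T\ge c\log T$ on some such instance.*

*(b) Under Assumption 1 with all $h^i>0$, some gradient policy has $\mathcal R_T\le K'(\log T+\tau^{1/3})$ for every $\mathbf x_1$. The constant $K'$ depends only on $n$, $\delta$ and the costs.*

At $l=1/T$, the best gradient policy therefore has regret of order $T^{1/3}$, while OFR has regret $O(\log^3T)$.

## 6. Extensions

**Improving the rate for long horizons.** Once the inherited stock is gone, OFR can hand over to a gradient policy.

**COROLLARY 1.** *In the setting of Theorem 3(b), with $\delta$ and $l$ known, some policy that observes only sales has regret $O(\log T+\log^3\tau)$. The constant depends only on $n$, $\delta$ and the costs.*

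**Changing capacity.** Suppose an exogenous capacity $M_t\le1$ is revealed at the start of period $t$ and used in Fill. If $M_t$ is nondecreasing, prices still do not increase, so Theorems 1 and 2 hold with the same proofs.

If stock perishes each period, so that $\mathbf x_t=\mathbf 0$, then (3) is not needed and $M_t$ may be arbitrary. Theorem 2 then gives polylogarithmic regret for divisible dark-pool allocation with arbitrary volumes, when liquidity is i.i.d. with densities bounded below.

## References

Besbes, O., A. Muharremoglu. 2013. On implications of demand censoring in the newsvendor problem. *Management Science* 59(6) 1407–1424.

Chen, Z., W. Ma. 2024. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

Ganchev, K., M. Kearns, Y. Nevmyvaka, J. Wortman Vaughan. 2009. Censored exploration and the dark pool problem. *UAI*. arXiv:1205.2646.

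Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1 59–79.

Groeneboom, P., J. A. Wellner. 1992. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Guo, S., C. Shi, C. Yang, C. Zacharias. 2026. An online mirror descent learning algorithm for multiproduct inventory systems. *Operations Research*. doi:10.1287/opre.2024.0982.

Han, Y., X. Fan, J. Zhang, Z. Zhou. 2026. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Hazan, E., A. Agarwal, S. Kale. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69 169–192.

Hihat, M., S. Gaïffas, G. Garrigos, S. Bussy. 2023. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *NeurIPS*.

Huh, W. T., R. Levi, P. Rusmevichientong, J. B. Orlin. 2011. Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research* 59(4) 929–941.

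Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* 34(1) 103–123.

Ichikawa, K., K. Takemura, T. Matsuoka. 2026. Online inventory optimization in non-stationary environment.

Ignall, E., A. F. Veinott. 1969. Optimality of myopic inventory policies for several substitute products. *Management Science* 15(5) 284–304.

Kotłowski, W., W. M. Koolen, A. Malek. 2016. Online isotonic regression. *COLT*.

Lyu, J., J. Xie, S. Yuan, Y. Zhou. 2024. A minibatch stochastic gradient descent-based learning metapolicy for inventory systems with myopic optimal policy. *Management Science*.

Okamoto, M. 1959. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10 29–35.

Pineci, A., Y. Xu. 2026. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679.

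Shi, C., W. Chen, I. Duenyas. 2016. Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand. *Operations Research* 64(2) 362–370.

---

# Electronic Companion

## EC.1. Clairvoyant Optimal Policy: Proof of Theorem 1

By induction, every policy has $\mathbf x_t\ge\mathbf a_t$, so $\mathbf y_t\in\Gamma_t$. Apply (1) with $\mathbf y\in\Gamma_t$, $\mathbf y'=\mathbf y_t^*$ and $\lambda=\lambda_t^*$. By (F1)–(F3), every term on the right is nonnegative. This proves the first claim.

Now let $(\mathbf y_t,\lambda_t)=\mathrm{Fill}(\mathbf v,\mathbf x_t)$. These prices are nonincreasing by (F4). If $y_t^i>a_t^i$, there is a last period $s\le t$ in which product $i$ was ordered. Then $y_t^i\le y_s^i$, and (F2) gives $v^i\ge\lambda_s\ge\lambda_t$ on $[0,y_t^i)$.

So $(\mathbf y_t,\lambda_t)$ satisfies (F1)–(F3) with floor $\mathbf a_t$. By (1) again, $\mathbf y_t$ minimizes $\Pi$ over $\Gamma_t$. **Q.E.D.**

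## EC.2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The Bernoulli relative entropy satisfies $\mathrm{kl}(P',P)\ge(\sqrt{P'}-\sqrt P)^2$. For $H\sim\mathrm{Bin}(N,P)$, Chernoff's bound therefore gives

$$\mathbb P\big(|\sqrt H-\sqrt{NP}|>\sqrt L\big)\le2e^{-L}$$

(cf. Okamoto 1959). Each $y_s$ is chosen before $d_s$, so for fixed $z$ the demands in the successive periods with $y_s\ge z$ are i.i.d. copies of $D$.

Since $|\mathcal G|<2nT$, each product has at most $4n^2T^2$ sets $I$. A union bound over products, sets and sample sizes shows that (E1) fails with probability at most $8n^3T^3e^{-L}$. A given run of $\lceil L/S(z)\rceil$ periods violates (E2) with probability at most $e^{-L}$, and there are at most $2n^2T^2$ runs to consider. The total is at most $1/T$.

Assume $\mathcal E$, and write $P=\mathbb P(z'\le D<z)$. By (E1),

$$S(z)\le U_t(z)\le\Big(\sqrt{S(z)}+2\sqrt{L/N_t(z)}\Big)^2\tag{EC.1}$$

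and $P-4\sqrt{PL/N_t(z)}\le B_t(z',z)\le P$. Induction in (2) gives $\bar S_t\ge S$ on the grid, and hence everywhere. The error $e_t=\bar S_t-S$ satisfies $e_t(0)=0$ and

$$e_t(z)\le e_t(z')+\min\Big\{P,\ 4\sqrt{PL/N_t(z)}\Big\}.\tag{EC.2}$$

By (F3), $\lambda_t|\mathbf y_t^*|\le\lambda_t|\mathbf w_t|$. So (1) gives

$$\Pi(\mathbf y_t)-\Pi(\mathbf y_t^*)\le\sum_i\Big[\int_{y_t^{*i}}^{y_t^i}(\lambda_t-v^i)\,du+\lambda_t(w_t^i-y_t^i)\Big].$$

Fix a product. If $y_t>y_t^*$, then $y_t>a_t$, and the integral is at most the corresponding term of $\Delta_2$. It remains to bound the second summand, and the integral when $y_t\le y_t^*$.

*Case 1: $y_t=w_t$.* The second summand vanishes. If $y_t\le y_t^*$, the integral is nonpositive, because $v\le\bar v_t\le\lambda_t$ above $w_t$.

*Case 2: $y_t<w_t$.* Then $C_t\le y_t<w_t$ and $x_t<w_t$, so $\lambda_t\le\bar v_t(C_t)$ by (F2). The second summand is at most $\lambda_t$. If $y_t\le y_t^*$, the integral is at most $\bar v_t(C_t)-\lambda_t$. Together these are at most $\bar v_t(C_t)\le\bar S_t(C_t)$. **Q.E.D.**

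*Proof of Lemma 2.* If $y_t<w_t$, then $C_t\le y_t<1$. Thus $H_t([C_t,\infty))<4L$ and $N_{t+1}(C_t)=N_t(C_t)+1$. It follows that

$$\bar S_t(C_t)\le\min\{1,9L/N_t(C_t)\}\le18L/N_{t+1}(C_t).$$

For one product and one value of the cap, these terms sum to at most $18L(1+\log T)\le18L^2$. The cap has at most $\log_2(2nT)\le L$ values below 1. **Q.E.D.**

## EC.3. Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Since $y_t>a_t$, there is a last period $s\le t$ in which the product was ordered. Then $z<y_t\le y_s=w_s\wedge C_s$ and $w_s>x_s$. By (3) and (F2),

$$\lambda_t\le\lambda_s\le\bar v_s(z)\le b,\qquad\text{so}\qquad\lambda_t-v(z)\le r\,e_s(z).$$

It remains to bound $e_s(z)$. This is zero for $z=0$, so assume $z\ge\gamma$.

*The order is not too old.* We have $C_s>\gamma$, so $\bar z=C_s/2$ satisfies $H_s([\bar z,\infty))\ge4L$. By (E1), $N_s(\bar z)S(\bar z)\ge L$. Put $Q=L/S(\bar z)\ge1$. Then $N_s(\bar z)\ge Q$, and $U_s(\bar z)\le9L/Q$ by (EC.1).

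Stock remains in period $t$ without a further order, so $d_{[s,t)}<2\bar z$. Hence at most one of $d_s,\dots,d_{t-1}$ is at least $\bar z$. By (E2), $t-s<2Q+1$. Consequently, for every $u\in\mathcal G$,

$$N_{t+1}(u)\le N_s(u)+4Q\le5\max\{N_s(u),Q\}.\tag{EC.3}$$

*Levels with many observations.* Let $z_0$ be the largest grid point at most $z$ with $N_s(z_0)\ge Q$. Since $N_s$ is nonincreasing, $z_0\ge\min\{z,\bar z\}$. Group the grid points of $(0,z_0]$ by the value of $\lfloor\log_2N_s\rfloor$. This gives at most $L$ blocks of the form $(z',z'']$.

Every grid point $u$ in such a block has $N_s(z'')\ge N_s(u)/2\ge N_{t+1}(u)/10$. Apply (EC.2) to each block and then the Cauchy–Schwarz inequality:

$$e_s(z_0)\le4\sqrt L\sum_{\text{blocks}}\Big(10\sum_{u\in\text{block}}\frac{q(u)}{N_{t+1}(u)}\Big)^{1/2}\le4\sqrt{10}\,L\sqrt{V_t}.$$

*Levels with few observations.* If $z_0<z$, then $z_0\ge\bar z$, so $P=\mathbb P(z_0\le D<z)\le L/Q$. By (EC.3), $N_{t+1}\le5Q$ on $(z_0,z]$, so also $P\le5QV_t$. Multiplying these bounds gives $P^2\le5LV_t$. By (EC.2),

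$$e_s(z)\le e_s(z_0)+P\le(4\sqrt{10}+\sqrt5)L\sqrt{V_t}\le\varepsilon_t.$$

*Levels beyond the support.* Suppose $S(z)=0$. If $N_s(z)\ge Q$, then (EC.1) and (EC.3) give $e_s(z)\le4L/N_s(z)\le20L/N_{t+1}(z)$. Otherwise $z>\bar z$, and $e_s(z)\le U_s(\bar z)\le9L/Q\le45L/N_{t+1}(z)$. **Q.E.D.**

*Proof of Theorem 2.* Regret is at most 2 per period, so the complement of $\mathcal E$ contributes at most 2. By Lemmas 1 and 2, it suffices to bound $\Delta_2$ on $\mathcal E$.

Consider a term with $y_t>a_t$, and let $z_t$ be the largest point of $\mathcal G\cup\{0\}$ strictly below $y_t$. Since $\lambda_t-v\le b+h\le1$, the integral over $(z_t,y_t]$ is at most $\gamma$. These pieces total at most $nT\gamma\le1$. On $[0,z_t]$ the integrand is at most $r\varepsilon_t$, by Lemma 3.

(a) By (4) and the Cauchy–Schwarz inequality,

$$\Delta_2\le1+\sum_{i,t}\varepsilon_t^iy_t^i\le1+15\sqrt{nTL^3}.$$

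This proves (a) when $nL^3\le T$. Otherwise use $\mathcal R_T\le2T$.

(b) Where the integrand is positive, $v(u)<\lambda_t\le b$, so $S(u)<1$. The points of $[0,z_t]$ with positive integrand and $S(u)>0$ form an interval on which $S$ varies by at most $\varepsilon_t$. Its length is at most $\varepsilon_t^\alpha/\delta$, so it contributes at most $\varepsilon_t^{1+\alpha}/\delta$.

If $S$ vanishes somewhere on $[0,z_t]$, let $z^\circ\le z_t$ be the first grid point at which it vanishes. The points with $S(u)=0$ contribute at most $\lambda_t-v(z^\circ)\le45L/N_{t+1}(z^\circ)$. These terms sum over $t$ to at most $45L^2$.

Hölder's inequality and (4) now give

$$\Delta_2\le1+45nL^2+n\delta^{-1}(225L^3)^{(1+\alpha)/2}T^{(1-\alpha)/2}.$$

**Q.E.D.**

## EC.4. Lower Bounds: Proof of Theorem 3(a)

In both constructions, product 1 has density at least $1/2$ on $[0,1]$. As in EC.1, all terms of (1) are nonnegative. Keeping only the term of product 1 gives

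$$\Pi(\mathbf y_t)-\Pi(\mathbf y_t^*)\ge\tfrac14(y_t^1-y_t^{*1})^2.\tag{EC.4}$$

**The logarithmic term.** This follows the method of Besbes and Muharremoglu (2013). Take $\mathbf x_1=\mathbf 0$ and let products 2 and 3 be uniform on $[0,1]$. Give product 1 the distribution function $F_\vartheta(u)=u+\vartheta u(1-u)$, where $|\vartheta|\le1/2$.

Its optimal level $\psi(\vartheta)$ solves $\psi+2F_\vartheta(\psi)=1$. Thus $\psi\in[1/4,1/2]$ and $\psi'\le-3/32$. One demand has Fisher information at most 2. Fix a smooth prior that vanishes at the endpoints and has finite information $I_0$. The van Trees inequality (Gill and Levit 1995) gives

$$\mathbb E(y_t^1-\psi)^2\ge\frac{(\mathbb E\psi')^2}{2(t-1)+I_0}.$$

Summing (EC.4) gives regret $\Omega(\log T)$ for every policy.

It remains to prove $\Omega(\tau^{1/3})$ for gradient policies when $\tau$ exceeds an absolute constant. We use a hypercube argument of Assouad type.

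**The instances.** Let $k=\lceil\tau^{1/3}\rceil$, and split $[1/4,3/8]$ into intervals $I_1,\dots,I_k$ of length $\beta=1/(8k)$. For $\xi$ uniform on $\{\pm1\}^k$, give product 1 the distribution function

$$F_\xi(u)=u+\tfrac12\sum_j\xi_j\,\mathrm{dist}(u,I_j^c).$$

Its density lies in $[1/2,3/2]$, and $|F_\xi(u)-u|\le\beta/4$. Product 2 is uniform on $[0,1]$ and product 3 is uniform on $[0,2/\tau]$. Assumption 1 holds. Start from $\mathbf x_1=(0,0,1/2)$.

Put $g_t=(1-a_t^3)/2$. While $g_t\le3/8$, conditions (F1)–(F3) identify the optimum as

$$\mathbf y_t^*=(y,F_\xi(y),a_t^3),\qquad\text{where }y+F_\xi(y)=2g_t.$$

So $y_t^{*1}$ is nondecreasing in $t$. If $g_t$ lies in the middle half of $I_j$, then $\xi_j(F_\xi(g_t)-g_t)\ge\beta/8$. Since $y+F_\xi(y)$ has slope at most $5/2$,

$$\xi_j(g_t-y_t^{*1})\ge\beta/20.\tag{EC.5}$$

The sequence $g_t$ starts at $1/4$ and rises by at most $1/\tau$ per period. By symmetry, $d^3_{[1,\tau)}\ge(\tau-1)/\tau$ with probability $1/2$, and then $g_\tau>3/8$. Condition on such a demand path for product 3, on any path for product 2, and on the policy's randomness.

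Let $t_1<\tau$ be the last period with $g_t\le3/8$. The middle half of each $I_j$ contains $g_t$ for at least $\lfloor\beta\tau/2\rfloor\ge\beta\tau/4$ periods. Let $R$ be the conditional expected regret up to $t_1$, averaged over $\xi$.

**A transcript that determines the actions.** The implemented level can reveal carried-over stock, so we must count that information too. Let $Z=[1/8,1/2]$. In each period $t<t_1$, record $d_t^1$ if it lies outside $Z$. Otherwise record which of $Z\cap[0,\zeta_t^1)$ and $Z\cap[\zeta_t^1,1]$ contains it. This determines the gradient, and hence $\hat{\mathbf y}_{t+1}$.

Suppose $d_t^1\in Z$. Let $\mathbf y^\circ$ be the projection of $\hat{\mathbf y}_{t+1}$ computed as if $x^1_{t+1}=0$.

- If $y^{\circ1}\ge y_t^1-1/8$, then $\mathbf y^\circ$ is feasible, so $\mathbf y_{t+1}=\mathbf y^\circ$.
- Otherwise, call $t$ a *probe* and also record $d_t^1$ exactly.

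By induction, the resulting transcript $\mathcal H$ determines $\mathbf y_1,\dots,\mathbf y_{t_1}$.

Raising a floor can only increase $\nu_{t+1}$. So after a probe,

$$y_{t+1}^1\le\max\{x^1_{t+1},y^{\circ1}\}\le y_t^1-1/8.$$

The optimal level does not decrease, so by (EC.4) periods $t$ and $t+1$ together incur regret at least $1/512$. The expected number of probes is therefore at most $1024R$.

**Information in the transcript.** Compare the law of $\mathcal H$ under $F_\xi$ with its law under uniform demand for product 1. Given the past, the first record of a period has the same law in both cases unless $\zeta_t^1\in[1/4,3/8]$. In that case both cells have uniform probability at least $1/8$, and their probabilities change by at most $\beta/4$. The $\chi^2$ divergence, and hence the relative entropy, is at most $\beta^2$.

In a probe, the ratio of the conditional densities within the cell is at most 3, which adds at most $\log3$. Mutual information is at most the average relative entropy to any fixed law. The chain rule thus gives

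$$I(\xi;\mathcal H)\le\tau\beta^2+1024R\log3\le k/64+1200R.$$

**Conclusion.** Either $R\ge k/12000$ or $I(\xi;\mathcal H)\le k/8$. In the second case, independence of the signs gives $\sum_jI(\xi_j;\mathcal H)\le k/8$.

Let $\mathrm{TV}_j$ be the total variation distance between the laws of $\mathcal H$ given $\xi_j=1$ and given $\xi_j=-1$. Pinsker's inequality gives $\mathrm{TV}_j^2\le2I(\xi_j;\mathcal H)$, so $\sum_j\mathrm{TV}_j\le k/2$.

When $g_t$ is in the middle half of $I_j$, guess $\xi_j$ by the sign of $g_t-y_t^1$, breaking ties arbitrarily. The guess is wrong with probability at least $(1-\mathrm{TV}_j)/2$. A wrong guess costs at least $\beta^2/1600$, by (EC.4) and (EC.5). Hence

$$R\ge\frac k4\cdot\frac{\beta\tau}4\cdot\frac{\beta^2}{1600}=\Omega(\tau/k^2).$$

In both cases $R=\Omega(\tau^{1/3})$. Per-period regret is nonnegative, so removing the conditioning loses at most a factor of 2. Some $\xi$ attains at least the average. **Q.E.D.**

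## EC.5. A Matching Gradient Policy: Proofs of Theorem 3(b) and Corollary 1

*Proof of Theorem 3(b).* Constants in this section depend only on $n$, $\delta$ and the costs. Let $h_0=\min_ih^i$ and $\kappa=\delta h_0/8$. Let $\sigma^i$ be the number of periods $t\le T$ with $a_t^i>0$, and let $\sigma=\max_i\sigma^i$.

**The policy.** Start with $\mathbf z_1=\mathbf x_1$ and caps $C_1^i=1/T$. Announce $\hat{\mathbf y}_t=\mathbf z_t\wedge\mathbf C_t$ and query $\boldsymbol\zeta_t=\mathbf y_t$. Double the cap of product $i$ if $d_t^i\ge y_t^i\ge C_t^i$. Update

$$\mathbf z_{t+1}=\mathrm{Proj}_{\Gamma_t}\big(\mathbf z_t-\eta_t\mathbf G_t(\mathbf y_t)\big),\qquad\frac1{\eta_t}=\begin{cases}\kappa t^{2/3},&t\le\sigma,\\\kappa(t-\sigma),&t>\sigma.\end{cases}$$

The step size is known at the start of period $t$, and $\mathbf z_t\in\Gamma_t$ because these sets increase. Each cap is either $1/T$ or at most $2m^i$, and doubles at most $1+\log_2T$ times.

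**Clearing times.** Assumption 1 gives $\mathbb ED^i\ge\delta m^i/2$. By Wald's identity,

$$\mathbb E[\text{periods until cumulative demand for } i\text{ reaches }x]\le\frac{2(x+m^i)}{\delta m^i}.\tag{EC.6}$$

So $\mathbb E\sigma^i\le4/(\delta m^i)$. Since $(\sigma^i)^2\le2\sum_{t\le\sigma^i}(\sigma^i-t+1)$, applying (EC.6) conditionally also gives $\mathbb E(\sigma^i)^2\le32/(\delta m^i)^2$. Using $\sigma^i\le T$, $m^i\ge l$ and Jensen's inequality,

$$\mathbb E\sum_t\eta_t=O(\log T+\tau^{1/3}),\qquad m^i\,\mathbb E(\sigma^i)^{4/3}=O(\tau^{1/3}).\tag{EC.7}$$

**Curvature.** For $u>y_t^{*i}$, the difference $\lambda_t^*-v^i(u)$ is at least $r^i\delta(u-y_t^{*i})$ if $u\le m^i$, and at least $h^i$ otherwise. For $a_t^i\le u<y_t^{*i}$, property (F2) forces $y_t^{*i}\le m^i$, so $v^i(u)-\lambda_t^*\ge r^i\delta(y_t^{*i}-u)$. By (1),

$$R_t:=\Pi(\mathbf y_t)-\Pi(\mathbf y_t^*)\ge\tfrac12\delta h_0\|\mathbf y_t-\mathbf y_t^*\|^2.$$

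Call product $i$ *high* in period $t$ if $z_t^i>y_t^i$ and $v^i(y_t^i)\le-h_0/2$. Put

$$A_t=\sum_{i\text{ high}}(z_t^i-y_t^i)^2,\qquad E_t=\sum_{i\text{ not high}}|z_t^i-y_t^i|,\qquad\rho_t=\|\mathbf z_t-\mathbf y_t^*\|.$$

Then $\rho_t^2\le2\|\mathbf y_t-\mathbf y_t^*\|^2+2A_t+2E_t$. Together with convexity this gives

$$\nabla\Pi(\mathbf y_t)\cdot(\mathbf z_t-\mathbf y_t^*)\ge R_t+\tfrac12h_0A_t-E_t\ge\tfrac12R_t+\kappa\rho_t^2-2E_t.\tag{EC.8}$$

**Gradient steps.** We adapt the analysis of Hazan et al. (2007) to a moving optimum. Let $\Lambda_t=\|\mathbf y_{t+1}^*-\mathbf y_t^*\|$. Nonexpansiveness of the projection gives

$$\mathbf G_t\cdot(\mathbf z_t-\mathbf y_t^*)\le\frac{\rho_t^2-\|\mathbf z_{t+1}-\mathbf y_t^*\|^2}{2\eta_t}+\frac{n\eta_t}2.$$

For $t<T$, we also have

$$\frac{\|\mathbf z_{t+1}-\mathbf y_t^*\|^2}{2\eta_t}\ge\frac{\rho_{t+1}^2-2\rho_{t+1}\Lambda_t}{2\eta_t}\ge\Big(\frac1{2\eta_t}-\frac\kappa2\Big)\rho_{t+1}^2-\frac{\Lambda_t^2}{2\kappa\eta_t^2}.$$

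Take expectations, sum over $t$, and use (EC.8). Every $\rho_t^2$ has a nonpositive coefficient, since $1/\eta_1=\kappa$ and $1/\eta_{t+1}-1/\eta_t\le\kappa$. Therefore

$$\mathcal R_T\le\mathbb E\sum_t\Big(n\eta_t+\frac{\Lambda_t^2}{\kappa\eta_t^2}+4E_t\Big).\tag{EC.9}$$

**Movement of the optimum.** Each $v^i$ is strictly decreasing wherever it is nonnegative, so $\mathbf y_t^*=\mathbf a_t\vee\boldsymbol\theta(\lambda_t^*)$. The price is nonincreasing by (F4). Hence the coordinates of the optimum fall by at most $|\mathbf a_t-\mathbf a_{t+1}|$ in total.

If $\lambda_t^*>0$, the warehouse is full, so the total rise is at most the total fall. If $\lambda_t^*=0$, no coordinate rises. Thus $\Lambda_t\le2|\mathbf a_t-\mathbf a_{t+1}|$, which gives $\Lambda_t^2\le4n\sum_im^i(a_t^i-a_{t+1}^i)$. By (EC.7),

$$\mathbb E\sum_t\Lambda_t^2/\eta_t^2\le4n\kappa^2\sum_im^i\,\mathbb E(\sigma^i)^{4/3}=O(\tau^{1/3}).$$

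**The implementation gap.** Let $X_t=|(\mathbf x_t-\mathbf z_t)^+|$. Since $\mathbf y_t\le\mathbf x_t\vee\mathbf z_t$, we have $|(\mathbf y_t-\mathbf z_t)^+|\le X_t$. If $\nu_t>0$, then $|\mathbf y_t|=1\ge|\mathbf z_t|$, so $E_t\le2X_t$.

If $\nu_t=0$, then $y_t^i<z_t^i$ implies $y_t^i\ge C_t^i$. If such a product is not high, then $S^i(y_t^i)\ge h_0/2$, so its cap doubles with conditional probability at least $h_0/2$. It follows that

$$\mathbb E\sum_tE_t\le2\,\mathbb E\sum_tX_t+2n(1+\log_2T)/h_0.$$

Suppose $x_t^i>z_t^i$. Since $z_t^i\ge a_t^i$, there is a last ordering period $s<t$, and $y_s^i\le z_s^i\wedge C_s^i$. Either $x_t^i\le1/T$, or $d^i_{[s,t)}<2m^i$ and $x_t^i-z_t^i\le z_s^i-z_t^i$. As $\|\mathbf z_{j+1}-\mathbf z_j\|\le\sqrt n\,\eta_j$,

$$(x_t^i-z_t^i)^+\le\frac1T+\sqrt n\sum_{j<t}\eta_j\,\mathbb 1\{d^i_{[j,t)}<2m^i\}.$$

Given the history before period $j$, the expected number of $t>j$ for which the indicator equals 1 is at most $6/\delta$, by (EC.6). So $\mathbb E\sum_tX_t=O(1+\mathbb E\sum_t\eta_t)$. Substituting these bounds and (EC.7) into (EC.9) completes the proof. **Q.E.D.**

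If $\mathbf x_1=\mathbf 0$, then $\sigma=0$, and the same proof gives regret $O(\log T)$.

*Proof of Corollary 1.* Let $T_0=\lceil l^{-2}\rceil+1$. Run OFR with horizon $\min\{T,T_0\}$. By Theorem 2 this incurs regret $O(1+\log^3\tau)$. If time remains, order nothing until the warehouse is empty. Then start the gradient policy above, which incurs regret $O(\log T)$.

It remains to bound the wait. The caps of OFR never exceed $\max\{\gamma,2m^i\}=2m^i$, so product $i$ begins the wait with at most $\max\{a^i_{T_0+1},2m^i\}$ units.

If $a^i_{T_0+1}=0$, its expected clearing time is at most $6/\delta$, by (EC.6). Otherwise that time is at most $4/(\delta l)$. By Markov's inequality, the second case has probability at most $4/(\delta lT_0)$. The expected wait is therefore at most $n(6/\delta+16/\delta^2)$ periods, each with regret at most 2. **Q.E.D.**
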